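\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Range of Gaussian Fluctuation in CUE]{The Range of Gaussian Fluctuation for Smoothed Local Correlations of Three or More Points in CUE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the tails of the smoothed local correlations
$$\sum_{j_1,\ldots,j_{n+1}} f\big(N(\theta_{j_2}-\theta_{j_1}),\ldots,N(\theta_{j_{n+1}}-\theta_{j_1})\big)$$
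of the Circular Unitary Ensemble, for which Soshnikov proved a central limit theorem. Let $n\geq 2$, and let $f$ be continuous, compactly supported and subject to a positivity condition ($f(0)>0$ suffices). We prove that the Gaussian approximation of the upper tail, in Cram\'er's form, holds up to $t(N\log^{n+1}N)^{1/(2n)}$ standard deviations if $t<t_*$ and fails if $t>t_*$, where $t_*=t_*(f)$ is explicit. We compute the rate function on this scale and the logarithmic asymptotics of the tail beyond it. The transition is caused by a single microscopic arc that collects of order $(N\log N)^{1/(2n)}$ eigenvalues.
\end{abstract}
\maketitle

\section{Introduction and Formulation of the Main Result.}

The eigenvalues $e^{i\theta_1},\ldots,e^{i\theta_N}$ of a Haar distributed unitary matrix form Dyson's Circular Unitary Ensemble (CUE) \cite{Dyson}. Their phases have the density
\begin{equation}\label{cue}
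\frac{1}{(2\pi)^N N!}\prod_{1\leq j<k\leq N}|e^{i\theta_j}-e^{i\theta_k}|^2,\qquad 0\leq\theta_1,\ldots,\theta_N<2\pi .
\end{equation}
Let $(\theta)_c$ be the representative of $\theta$ modulo $2\pi$ in $[-\pi,\pi)$. A real function $f$ on $\R^n$ defines the smoothed $l$-point correlation sum, $l=n+1$,
\begin{equation}\label{stat}
S_N=S_N(f)=\sum_{1\leq j_1,\ldots,j_l\leq N} f\big(N(\theta_{j_2}-\theta_{j_1})_c,\ldots,N(\theta_{j_l}-\theta_{j_1})_c\big).
\end{equation}
Such sums over the rescaled zeros of the Riemann zeta function were studied by Montgomery \cite{Mont} for $l=2$, by Hejhal \cite{Hej} for $l=3$, and by Rudnick and Sarnak \cite{RS} for all $l$. Under the Riemann Hypothesis and a restriction on the Fourier support of the test function, their leading asymptotics agree with those of the CUE.

For the CUE, Gaussian fluctuation of the spacing counts was proved in \cite{S98}, and that of (\ref{stat}) with $n=1$ by Aguirre, Soshnikov and Sumpter \cite{ASS}. The general case is due to Soshnikov.

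\begin{thm}[\cite{S22}]\label{old}
Let $n\geq1$ and let $f\in C_c^\infty(\R^n)$ be symmetric. Then $N^{-1/2}(S_N-\E S_N)$ converges in law to a centered Gaussian variable with variance $\sigma^2(f)=\lim N^{-1}\var S_N$.
\end{thm}

There are related results for local statistics of point processes on $\R^d$. The central limit theorem of Poinas, Delyon and Lavancier \cite[Theorem 4.4]{PDL} allows bounded test functions and covers the sine process, provided that the variance is of the order of the volume. Fenzl \cite{Fenzl}, building on \cite{BYY}, obtained moderate deviations with the Gaussian rate function in a polynomial range, and rates of normal approximation are given in \cite{CXY}. These three papers require fast decay of correlations, which the CUE does not have. For linear statistics of determinantal processes, rates of convergence were derived from zero-free regions of the Laplace transform in \cite{DGTT}.

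We ask how far into the tail the Gaussian law of Theorem \ref{old} persists, and what replaces it. There are two competing mechanisms. A Gaussian deviation of size $d$ has probability about $e^{-d^2/(2\sigma^2N)}$. On the other hand, $K$ eigenvalues in an arc of length $O(1/N)$ can contribute of order $K^{n+1}$ to $S_N$. The probability of this is about $e^{-K^2\log K}$, as Holcomb and Valk\'o \cite{HV} proved for the limiting process. For $n\geq2$ the two mechanisms balance when $K\asymp k_N$ and $d\asymp b_N\sqrt N$, where
\begin{equation}\label{scales}
k_N=(N\log N)^{\frac1{2n}},\qquad b_N=(N\log^{n+1}N)^{\frac1{2n}}=k_N\sqrt{\log N}=k_N^{\,l}/\sqrt N .
\end{equation}

Put $g(y_1,\ldots,y_l)=f(y_2-y_1,\ldots,y_l-y_1)$. We call $f$ \emph{non-degenerate} if the symmetrization of $g$ in its $l$ variables is not identically zero. Otherwise $S_N\equiv0$ for large $N$. The largest contribution that a cluster can make is measured by
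\begin{equation}\label{mdef}
\mm=\mm(f)=\sup_\alpha\mathcal E(\alpha),\qquad \mathcal E(\alpha)=\int_{\R^l} g\,d\alpha^{\otimes l},
\end{equation}
where $\alpha$ runs over the probability measures on $\R$. For continuous compactly supported $f$, point masses and uniform measures on long intervals show that $\max(0,f(0))\leq\mm\leq\max f$. Thus $\mm=f(0)$ when $f$ is maximal at the origin.

We show in Section 3 that $\sigma^2=\lim N^{-1}\var S_N$ exists and is positive for every non-degenerate $f$ of this class. For $m,t,y\geq0$ define
\begin{equation}\label{rate}
V_m(t,y)=\frac12\Big(t-\frac m\sigma\,y^{n+1}\Big)_+^2+\frac{y^2}{2n},\qquad \mathcal I(t)=\min_{y\geq0}V_\mm(t,y).
\end{equation}
If $\mm=0$, put $t_*=\infty$. If $\mm>0$, put
\begin{equation}\label{tstar}
y_*=\Big(\frac{(n-1)\,\sigma^2}{n(n+1)\,\mm^2}\Big)^{\frac1{2n}},\qquad t_*=\frac n{n-1}\,\frac\mm\sigma\,y_*^{\,n+1}.
\end{equation}
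For $t\neq t_*$ the minimum in (\ref{rate}) is attained at a single point $y_t$. One has $y_t=0$ for $t<t_*$ and $y_t\geq y_*$ for $t>t_*$ (Lemma \ref{calc}). Finally, let $\Phi$ be the standard normal distribution function, and let $\mathcal N_N(L)$ be the largest number of eigenvalues in an arc of length $L/N$.

\begin{thm}\label{main}
Let $n\geq2$, and let $f:\R^n\to\R$ be continuous, compactly supported and non-degenerate. Then $\var S_N=\sigma^2N+O(1)$, where $\sigma>0$ is given by (\ref{sigma}). The variable $Y_N=(S_N-\E S_N)/(\sigma\sqrt N)$ has the following properties.

(i) For every $0<t<t_*$ there is $C=C(f,t)$ such that, for all large $N$,
\begin{equation}\label{cramer}
\Big|\log\frac{\PP(Y_N>x)}{1-\Phi(x)}\Big|\leq C\,\frac{1+x^3}{\sqrt N},\qquad 0\leq x\leq t\,b_N .
\end{equation}

(ii) For every $t>0$,
\begin{equation}\label{ldp}
\lim_{N\to\infty}b_N^{-2}\log\PP(Y_N>t\,b_N)=-\mathcal I(t).
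\end{equation}
If $t>t_*$, then $\mathcal I(t)<t^2/2$, and (\ref{cramer}) fails at $x=t\,b_N$ for every $C$ and all large $N$.

(iii) Let $\mm>0$. If $k=k(N)$ satisfies $k/k_N\to\infty$ and $\limsup k/N<1$, then
\begin{equation}\label{far}
\log\PP\big(S_N-\E S_N>\mm\,k^{n+1}\big)=-(1+o(1))\,k^2\log k .
\end{equation}

(iv) Let $t>0$, $t\neq t_*$, and $\eta>0$. For every sufficiently large fixed $L$,
\[
\lim_{N\to\infty}\PP\Big(\big|\mathcal N_N(L)/k_N-y_t\big|>\eta\ \Big|\ Y_N>t\,b_N\Big)=0 .
\]
\end{thm}

\begin{remark}
Part (i), applied to $f$ and $-f$, contains Theorem \ref{old} for $n\geq2$, without smoothness or symmetry. For $n\geq4$ one has $b_N^3=o(\sqrt N)$. In that case the ratio $\PP(Y_N>x)/(1-\Phi(x))$ tends to $1$ uniformly on $[0,t\,b_N]$ if $t<t_*$, and it tends to infinity at $x=t\,b_N$ if $t>t_*$. If $f\geq0$, then $\mm(f)>0=\mm(-f)$, so on the scale $b_N$ only the upper tail has a transition.
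\end{remark}

\begin{remark}
We do not treat $n=1$, where a cluster of $K$ points contributes only $O(K^2)$ to the sum. The theorem also leaves open parts (i) and (iv) at $t=t_*$, and the scales beyond $b_N$ when $\mm=0$.
\end{remark}

The form of the rate function (\ref{rate}) goes back to A.~V.~Nagaev's work on sums of independent variables with stretched exponential tails \cite{Nag}. In our setting the role of independence is played by Lemma \ref{key}, which states that the expectation of a product of local factors close to $1$ does not vanish. The idea of preserving a zero-free region while inserting one interaction at a time comes from Lee--Yang theory \cite{Asano,Ruelle,LS}. Combined with Hadamard's three circles theorem, the lemma shows that conditioning on the clusters does not change the Gaussian rate function of the rest of the sum.

Section 2 fixes the notation and collects elementary estimates. The variance is studied in Section 3, the sum without clusters in Section 4, and the clusters in Section 5. The proof of Theorem \ref{main} is completed in Section 6. From now on $f$ is as in the theorem and $N$ is large. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

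\section{Preliminary Facts.}

Let $F=\max|f|$, and fix $R\geq1$ such that $f$ is supported in $[-R/2,R/2]^n$. Then $g$ vanishes on tuples of diameter greater than $R$. We are free to enlarge $R$, and constants may depend on $f$ and $R$.

We work with the points $x_j=N\theta_j$ on the circle $\Lambda=\R/2\pi N\Z$ and identify short arcs with intervals of $\R$. Put
\[
e_m(x)=(2\pi N)^{-1/2}e^{imx/N},\qquad v(x)=(e_0(x),\ldots,e_{N-1}(x))^T .
\]
Then $\int_\Lambda v(x)v(x)^*dx=\mathrm{Id}$, and all derivatives satisfy $|v^{(a)}(x)|\leq1$, $a\geq0$. By the Vandermonde formula, $(x_1,\ldots,x_N)$ has the density $|\det[v(x_1),\ldots,v(x_N)]|^2/N!$. Its correlation functions are the Gram determinants
\begin{equation}\label{rho}
\rho_r(y_1,\ldots,y_r)=|v(y_1)\wedge\cdots\wedge v(y_r)|^2=\det[\mathsf K_N(y_a-y_b)]_{a,b=1}^r,
\end{equation}
where $\mathsf K_N(y)=\frac{\sin(y/2)}{2\pi N\sin(y/2N)}$ and any real representatives of the $y_a$ may be used.

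Divide $\Lambda$ into $M=\lfloor2\pi N/R\rfloor$ equal half-open arcs $I_1,\ldots,I_M$, called \emph{cells}, with $I_1\supset[0,R)$. Their length lies in $[R,2R]$, and their indices are taken modulo $M$. Let $B_j=I_j\cup I_{j+1}$, and let $\nu_j$ be the number of points in $B_j$. Let $\xi_j$ be the sum of those terms of (\ref{stat}) that have all their points in $B_j$ and at least one point in $I_j$. Each nonzero term is counted exactly once, so
\begin{equation}\label{xi}
S_N=\sum_{j=1}^M\xi_j,\qquad|\xi_j|\leq F\nu_j^{\,l}.
\end{equation}

\begin{lemma}\label{sampling}
For all $\zeta\in\mathbb C^N$ and $a\geq0$ one has $\sum_j\sup_{x\in I_j}|\zeta^*v^{(a)}(x)|^2\leq3|\zeta|^2$.
\end{lemma}

\begin{proof}
By Parseval's identity, $h=\zeta^*v^{(a)}$ and $h'$ have norm at most $|\zeta|$ in $L^2(\Lambda)$. Since $|I_j|\geq1$, we have $\sup_{I_j}|h|^2\leq\int_{I_j}(|h|^2+2|hh'|)$. Now sum over $j$.
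\end{proof}

The next lemma gives the finite $N$ overcrowding bounds that we need; compare \cite{HV}.

\begin{lemma}\label{crowd}
(i) Let $U_1,\ldots,U_q$ be disjoint arcs and let $K_i\geq|U_i|$ be positive integers. The probability that every $U_i$ contains at least $K_i$ points is at most $\prod_i(e^3|U_i|/K_i)^{K_i^2}$.

(ii) Let $0<\gamma\leq1$ and $R\leq K\leq N$. If $y_1,\ldots,y_K\in[0,R]$ and $y_b-y_a\geq\gamma(b-a)/K$ for $a<b$, then
\[
\rho_K(y_1,\ldots,y_K)\geq(2\pi N)^{-K}\Big(\frac{\gamma}{4e^2K}\Big)^{K^2}.
\]
\end{lemma}

\begin{proof}
(i) Let $y_1,\ldots,y_K$ lie in an arc $U$ with $|U|\leq K$. Expand each $v(y_i)$ in a Taylor series at an endpoint of $U$. Only distinct orders $a_1,\ldots,a_K$ contribute to the exterior product, and for these $\sum a_i\geq K(K-1)/2$. Hence
\[
\rho_K(y)^{1/2}\leq\sum_{a_i\text{ distinct}}\ \prod_{i=1}^K\Big(\frac{|U|}K\Big)^{a_i}\frac{K^{a_i}}{a_i!}\leq\Big(\frac{|U|}K\Big)^{K(K-1)/2}e^{K^2}.
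\]
It follows that $\frac1{K!}\int_{U^K}\rho_K\leq(e^3|U|/K)^{K^2}$. The probability in question is at most $\prod_i(K_i!)^{-1}$ times the integral of $\rho_{K_1+\cdots+K_q}$ over $\prod_iU_i^{K_i}$. Fischer's inequality $\rho_{r+s}(y,y')\leq\rho_r(y)\rho_s(y')$ finishes the proof.

(ii) Let $d=\lfloor N/K\rfloor\geq N/(2K)$. In (\ref{rho}) keep only the coordinate of the exterior product with frequencies $0,d,\ldots,(K-1)d$. It is a Vandermonde determinant. Since $d(y_b-y_a)/N\leq1$,
\[
(2\pi N)^K\rho_K(y)\geq\prod_{a<b}\big|e^{idy_b/N}-e^{idy_a/N}\big|^2\geq\prod_{a<b}\Big(\frac\gamma{4K}\cdot\frac{b-a}K\Big)^2 .
\]
Finally, $\prod_{a<b}\frac{b-a}K\geq(K!/K^K)^K\geq e^{-K^2}$.
\end{proof}

\begin{lemma}\label{calc}
If $0\leq t<t_*$, then $V_\mm(t,y)>t^2/2=V_\mm(t,0)$ for all $y>0$. If $t>t_*$, then $\mathcal I(t)<t^2/2$, and the minimum in (\ref{rate}) is attained at a unique point $y_t$. It satisfies $y_t\geq y_*$ and $\mm y_t^{\,l}/\sigma\leq t$.
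\end{lemma}

\begin{proof}
The case $\mm=0$ is clear. Otherwise put $u=\mm y^l/\sigma$ and $\kappa=(\sigma/\mm)^{2/l}/(2n)$, so that $V_\mm=\frac12(t-u)_+^2+\kappa u^{2/l}$. This is strictly increasing for $u\geq t$. For $0<u\leq t$,
\[
V_\mm-t^2/2=u\,(\phi(u)-t),\qquad\phi(u)=u/2+\kappa u^{2/l-1}.
\]
Differentiation shows that the minimum of $\phi$ on $(0,\infty)$ equals $t_*$ and is attained at $u_*=\frac{n-1}nt_*$, which corresponds to $y=y_*$. This proves the first claim. If $t>t_*$, then $u(\phi(u)-t)$ is negative at $u_*$, and it is larger at every $u<u_*$ than at $u_*$. The derivative $\partial_uV_\mm$ is strictly convex on $(0,t]$ and positive near both endpoints, so $V_\mm$ has at most one local minimum there.
\end{proof}

\section{Expectation and Variance.}

Grouping the terms of (\ref{stat}) by their set of distinct indices gives
\begin{equation}\label{ustat}
S_N=Nf(0)+\sum_{r=2}^l\ \sum_{j_1<\cdots<j_r}g_r(x_{j_1},\ldots,x_{j_r}).
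\end{equation}
Here $g_r(y_1,\ldots,y_r)=\sum_\tau g(y_{\tau(1)},\ldots,y_{\tau(l)})$, the sum being over all surjections $\tau$ from $\{1,\ldots,l\}$ to $\{1,\ldots,r\}$. Each $g_r$ is bounded, symmetric and translation invariant, and vanishes on tuples of diameter greater than $R$. Non-degeneracy means that $g_l\not\equiv0$.

Let $\rho_r^\infty$ be the determinant (\ref{rho}) with $\mathsf K_N$ replaced by $\mathsf K_\infty(y)=\sin(y/2)/(\pi y)$. The symbol $\int'$ means that the first variable is set to $0$ and the others are integrated over $\R$.

\begin{lemma}\label{variance}
One has $\E S_N=\big(f(0)+2\pi\sum_{r=2}^l\frac1{r!}\int'g_r\rho_r^\infty\big)N+O(1/N)$ and $\var S_N=\sigma^2N+O(1)$, where
\begin{equation}\label{sigma}
\begin{split}
\sigma^2=2\pi\sum_{r,s=2}^l\ \sum_{q=0}^{\min(r,s)}\int'&\frac{g_r(u,y)\,g_s(u,y')}{q!\,(r-q)!\,(s-q)!}\\
&\times\big(\rho^\infty_{r+s-q}(u,y,y')-\one_{q=0}\,\rho^\infty_r(y)\rho^\infty_s(y')\big),
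\end{split}
\end{equation}
with $(u,y,y')\in\R^q\times\R^{r-q}\times\R^{s-q}$.
\end{lemma}

\begin{proof}
Square the double sum in (\ref{ustat}), and let $q$ be the number of indices shared by two terms. By rotation invariance, $N^{-1}\var S_N$ is given by (\ref{sigma}) with $\rho$ in place of $\rho^\infty$ and $\Lambda$ in place of $\R$. The mean has the analogous exact formula. For $|y|\leq3\pi N/2$,
\begin{equation}\label{kernel}
|\mathsf K_N(y)|+|\mathsf K_\infty(y)|\leq\frac C{1+|y|},\qquad|\mathsf K_N(y)-\mathsf K_\infty(y)|\leq\frac{C|y|}{N^2}.
\end{equation}
In the mean, and in the terms with $q\geq1$, the integration is over a bounded set. There the replacement of $\mathsf K_N$ by $\mathsf K_\infty$ costs $O(N^{-2})$.

Let $q=0$, $y_1=0$ and $y_1'=d\in[-\pi N,\pi N)$. The difference $\rho_{r+s}-\rho_r\rho_s$ is a sum over the permutations that mix the two groups of variables. Each term thus has at least two factors with arguments $\pm d+O(1)$. By (\ref{kernel}) it is $O((1+|d|)^{-2})$, and replacing $\mathsf K_N$ by $\mathsf K_\infty$ changes it by $O(N^{-2})$. After integration in $d$ this error is $O(1/N)$. Extending the integral to $d\in\R$ costs another $O(1/N)$.
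\end{proof}

\begin{lemma}\label{positive}
$\sigma^2>0$.
\end{lemma}

\begin{proof}
For $A\subset\Z$ with $|A|=r$, let $\Psi_A=(r!)^{-1/2}\det[e_m(x_j)]_{m\in A,\,j\leq r}$. These functions are orthonormal in $L^2(\Lambda^r)$. If $A=\{0,\ldots,N-1\}$, then $\var S_N=\|(S_N-\E S_N)\Psi_A\|^2$. By Bessel's inequality,
\[
\var S_N\geq\sum_B|\langle S_N\Psi_A,\Psi_B\rangle|^2,
\]
where $B$ runs over the sets obtained from $A$ by removing $l$ elements $h_1,\ldots,h_l$ and adding $l$ elements $p_1,\ldots,p_l\notin A$.

We compute these products by the Slater--Condon rule. Laplace expansion in the first $r$ variables shows that the $r$-th sum in (\ref{ustat}) contributes $\sum\pm\langle g_r\Psi_{A'},\Psi_{B'}\rangle$, where $A'\subset A$ and $B'\subset B$ have $r$ elements and $A\setminus A'=B\setminus B'$. There is no such pair for $r<l$, and there is exactly one for $r=l$. If $\sum p_a=\sum h_a$, translation invariance therefore gives
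\[
|\langle S_N\Psi_A,\Psi_B\rangle|=(2\pi N)^{1-l}\,|T(h/N,p'/N)|,
\]
where $p'=(p_2,\ldots,p_l)$ and
\[
T(h,p')=\int'g_l(y)\,\det[e^{ih_ay_b}]_{a,b=1}^l\;e^{-i(p_2y_2+\cdots+p_ly_l)}.
\]
On the hyperplane $\sum p_a=\sum h_a$ this expression is antisymmetric in the $h_a$ and in the $p_a$, so tuples with repeated entries give zero.

Let $\mathcal D=(0,1)^l\times(l,l+1)^{l-1}$. At each integer point $(h,p')$ of $N\mathcal D$ we have $h_a\in A$, while $p_2,\ldots,p_l>N$ and $p_1:=\sum h_a-\sum_{a\geq2}p_a<0$. Summing over these points and passing to the limit in the Riemann sums, we get
\[
\sigma^2\geq(l!)^{-2}(2\pi)^{2-2l}\int_{\mathcal D}|T|^2 .
\]
Suppose that $\sigma=0$, and take $h_a=a/(l+1)$. Then $T(h,\cdot)$ vanishes on an open set. It is the Fourier transform of a compactly supported function, so it vanishes identically. Hence $g_l(y)\det[e^{ih_ay_b}]=0$ whenever $y_1=0$. Up to a phase, this determinant is a Vandermonde determinant in the $e^{iy_b/(l+1)}$, and it is nonzero for almost all $(y_2,\ldots,y_l)$. Thus $g_l\equiv0$, a contradiction.
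\end{proof}

\section{Truncated Laplace Transform.}

Put $w(\nu)=\exp(\frac1{20}\nu^2\log\nu)$ for $\nu\geq1$, and $w(0)=1$.

\begin{definition}
A bounded symmetric Borel function $h:\Lambda^N\to\mathbb C$ is \emph{$j$-local} if it depends only on the multiset of points lying in $B_j$. Its norm is $\|h\|=\sup|h|/w(\nu_j)$. A \emph{local family} is a collection $\chi=(\chi_1,\ldots,\chi_M)$ in which $\chi_j$ is $j$-local. We write
\[
\|\chi\|=\max_j\|\chi_j\|,\qquad Z(\chi)=\E\prod_{j=1}^M(1+\chi_j).
\]
\end{definition}

We will use the following consequence of Vieta's formulas. If a polynomial $P(t)=\sum_{i=0}^rP_it^i$ has no zeros in $|t|\leq1$, then
\begin{equation}\label{vieta}
|P_r|\leq|P(0)|.
\end{equation}

\begin{lemma}\label{key}
There is $\eps\in(0,1)$, depending only on $R$, such that $Z(\chi)\neq0$ for every local family with $\|\chi\|\leq4\eps$.
\end{lemma}

\begin{proof}
We prove a stronger statement, in which the underlying measure is perturbed too. Let $\Omega=\Lambda\times\Z_{\geq0}$ and let $c_i$ be the midpoint of $I_i$. For $\omega=(x,a)\in\Omega$ with $x\in I_i$, put $u(\omega)=v^{(a)}(c_i)$. For a finite complex measure $\mu$ on $\Omega$ and a bounded symmetric Borel function $W$ on $\Lambda^N$, define
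\[
Z_W(\mu)=\frac1{N!}\int_{\Omega^N}W(x_1,\ldots,x_N)\det[u(\omega_1),\ldots,u(\omega_N)]\,\overline{\det[v(x_1),\ldots,v(x_N)]}\,d\mu^{\otimes N},
\]
where $\omega_s=(x_s,a_s)$. Let $\mu_0$ have the density $(x-c_i)^a/a!$ on $I_i\times\{a\}$. By Taylor's formula, $Z_W(\mu_0)=\E W$. Introduce the seminorms
\[
\|\mu\|_{i,\vartheta}=\int_{I_i\times\Z_{\geq0}}(a!)^\vartheta\,d|\mu| .
\]
Then $\|\mu_0\|_{i,3/4}\leq C_0:=2R\sum_aR^a(a!)^{-1/4}<\infty$. Fix $\delta>0$ with $6\delta\sum_a(a!)^{-1/4}<1$.

For $J\subset\{1,\ldots,M\}$ put $W_J=\prod_{j\in J}(1+\chi_j)$, and let $d_i\in\{0,1,2\}$ be the number of $j\in J$ with $I_i\subset B_j$. Call $\mu$ \emph{$J$-admissible} if
\[
\|\mu-\mu_0\|_{i,(1+d_i)/4}\leq(2-d_i)\,\delta\qquad\text{for all }i .
\]
We show by induction on $|J|$ that $Z_{W_J}(\mu)\neq0$ for every $J$-admissible $\mu$. The lemma is the case $J=\{1,\ldots,M\}$, $\mu=\mu_0$.

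Let $J=\emptyset$. Andr\'eief's identity gives $Z_1(\mu)=\det(\mathrm{Id}+T)$, where $T=\int u(\omega)v(x)^*\,d(\mu-\mu_0)$. For unit vectors $\zeta,\zeta'$, Lemma \ref{sampling} and the Cauchy--Schwarz inequality give
\[
|\zeta^*T\zeta'|\leq\sum_a\frac{2\delta}{(a!)^{1/4}}\sum_i|\zeta^*v^{(a)}(c_i)|\,\sup_{x\in I_i}|v(x)^*\zeta'|\leq6\delta\sum_a(a!)^{-1/4}<1 .
\]
Hence $Z_1(\mu)\neq0$.

Assume the claim for $J$, and write $W=W_J$. Let $j\notin J$, and let $\mu$ be $(J\cup\{j\})$-admissible. Then $\mu$ is also $J$-admissible, so $Z_W(\mu)\neq0$. It suffices to prove that
\begin{equation}\label{goal}
|Z_{W\chi_j}(\mu)|<|Z_W(\mu)|.
\end{equation}
View $\chi_j$ as a function of multisets in $B_j$, and for $y_1,\ldots,y_r\in B_j$ put
\[
\psi_r(y_1,\ldots,y_r)=\sum_{E\subset\{1,\ldots,r\}}(-1)^{r-|E|}\chi_j(\{y_s:s\in E\}).
\]
Then $|\psi_r|\leq4\eps\,2^rw(r)$. By inclusion--exclusion, $\chi_j$ is the sum of $\psi_r$ over all $r\geq0$ and all $r$-element subfamilies of the points in $B_j$. By symmetry,
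\begin{equation}\label{expand}
Z_{W\chi_j}(\mu)=\sum_{r=0}^N\frac1{r!}\int_{(B_j\times\Z_{\geq0})^r}\psi_r(x_1,\ldots,x_r)\,D_r(\omega_1,\ldots,\omega_r)\,d\mu^{\otimes r}.
\end{equation}
Here $D_r$ is the integral over $\omega_{r+1},\ldots,\omega_N$ of the integrand in the definition of $Z_W(\mu)$, divided by $(N-r)!$. In particular $D_0=Z_W(\mu)$.

Fix $r\geq1$ and $\omega_1,\ldots,\omega_r\in B_j\times\Z_{\geq0}$. If $x_s\in I_i$, put $\vartheta_s=(1+d_i)/4$, with $d_i$ computed for $J$, and put $\lambda_s=\delta r^{-1}(a_s!)^{-\vartheta_s}$. Adding $j$ to $J$ increases $d_j$ and $d_{j+1}$ by one. Therefore the measure $\mu+t\sum_s\lambda_s\delta_{\omega_s}$ is $J$-admissible for $|t|\leq1$, and $Z_W$ does not vanish at it. A repeated atom contributes zero to the determinants. So this value of $Z_W$ is a polynomial in $t$ of degree at most $r$, and its coefficient of $t^r$ is $\lambda_1\cdots\lambda_rD_r$. By (\ref{vieta}),
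\begin{equation}\label{Dr}
|D_r(\omega_1,\ldots,\omega_r)|\leq|Z_W(\mu)|\,(r/\delta)^r\prod_{s=1}^r(a_s!)^{\vartheta_s}.
\end{equation}

Moreover, $D_r=0$ if two of the $\omega_s$ have the same cell and the same $a_s$, since two columns $u(\omega_s)$ then coincide. As $B_j$ consists of two cells, $D_r\neq0$ forces each value to occur at most twice among the $a_s$. In that case
\[
\prod_{s=1}^ra_s!\geq\Gamma_r:=\prod_{s=0}^{r-1}\lfloor s/2\rfloor!=\exp\Big(\frac14r^2\log r+O(r^2)\Big).
\]
So the product in (\ref{Dr}) may be replaced by $\Gamma_r^{-1/4}\prod_s(a_s!)^{\vartheta_s+1/4}$. Since $\mu$ is $(J\cup\{j\})$-admissible, the integral of $(a_s!)^{\vartheta_s+1/4}$ over $B_j\times\Z_{\geq0}$ with respect to $|\mu|$ is at most $C_1:=2(C_0+\delta)$. Now (\ref{expand}) gives
\[
|Z_{W\chi_j}(\mu)|\leq4\eps\,|Z_W(\mu)|\Big(1+\sum_{r\geq1}\frac{(2C_1r/\delta)^r}{r!}\,w(r)\,\Gamma_r^{-1/4}\Big).
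\]
The series converges because $\frac1{20}<\frac1{16}$, and its sum depends only on $R$. This proves (\ref{goal}) for small $\eps$.
\end{proof}

\begin{lemma}\label{conseq}
(i) The holomorphic branch of $\log Z$ with $\log Z(0)=0$ satisfies $|\log Z(\chi)|\leq M$ for $\|\chi\|\leq2\eps$.

(ii) If $\|\chi\|\leq\eps$ and $h_j$ is $j$-local for $j\in J$, then
\[
\Big|\E\prod_{j\in J}h_j\prod_{j\notin J}(1+\chi_j)\Big|\leq|Z(\chi)|\prod_{j\in J}\frac{\|h_j\|}\eps .
\]
\end{lemma}

\begin{proof}
(i) The polynomial $t\mapsto Z(t\chi)$ has degree at most $M$ and no zeros in $|t|\leq2$. So it equals $\prod_{i=1}^M(1-\lambda_it)$ with $|\lambda_i|\leq1/2$.

(ii) We may assume that $\|h_j\|=\eps$ for $j\in J$. Put $h_j=0$ for $j\notin J$, and apply (\ref{vieta}) with $r=|J|$ to $t\mapsto Z(\chi+th)$.
\end{proof}

Taking $\chi=0$ in (ii), we get for every $k\geq1$
\begin{equation}\label{heavy}
\PP(\nu_j>k\text{ for all }j\in J)\leq(\eps\,w(k))^{-|J|}.
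\end{equation}
Define
\[
G_k=\{\max_j\nu_j\leq k\},\qquad H_k(z)=\log\E\big[e^{z(S_N-\E S_N)};G_k\big],\qquad\varrho(k)=k^{1-n}\log k .
\]
In the next two lemmas all constants are uniform in $k\in[\log N,N]$.

\begin{lemma}\label{laplace}
There is $c_0>0$ such that in the rectangle $|\Re z|\leq c_0\varrho(k)$, $|\Im z|\leq c_0$ the local family $\chi_j(z)=e^{z\xi_j}\one_{\nu_j\leq k}-1$ has norm at most $\eps$, the function $H_k$ is holomorphic, and $|H_k'''|\leq CN$. Moreover,
\begin{equation}\label{atzero}
H_k(0)=O(1/N),\qquad H_k'(0)=O(1/N),\qquad H_k''(0)=\sigma^2N+O(1).
\end{equation}
\end{lemma}

\begin{proof}
We have $\varrho(k)\leq1$, and $\varrho(k)\nu^l\leq C\varrho(\nu)\nu^l=C\nu^2\log\nu$ for $2\leq\nu\leq k$. If $c_0$ is small, (\ref{xi}) therefore gives $|e^{z\xi_j}|\one_{\nu_j\leq k}\leq2w(\nu_j)^{1/2}$ in the rectangle. Hence
\[
\|\partial_z^r\chi(z)\|\leq2\sup_\nu\,(F\nu^l)^rw(\nu)^{-1/2}\leq C,\qquad r=1,2,3.
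\]
Also $\|\chi(0)\|\leq1/w(k)\to0$. After decreasing $c_0$ we get $\|\chi(z)\|\leq\eps$, so $H_k(z)=\log Z(\chi(z))-z\,\E S_N$ is holomorphic. To compute $H_k'''(z)$ we may replace $\chi$ by its cubic Taylor polynomial at $z$. That polynomial has norm at most $2\eps$ on a disc of fixed radius around $z$. Lemma \ref{conseq}(i) and Cauchy's estimate give $|H_k'''(z)|\leq CM$.

By (\ref{heavy}), $\PP(G_k^c)\leq M/(\eps w(\log N))$, which is smaller than any power of $N$. Since $|S_N|\leq FN^l$, (\ref{atzero}) follows from Lemma \ref{variance}.
\end{proof}

\begin{lemma}\label{trunc}
There is $c_1>0$ such that
\[
\Big|\log\frac{\PP(Y_N>x,\,G_k)}{1-\Phi(x)}\Big|\leq C\,\frac{1+x^3}{\sqrt N},\qquad0\leq x\leq c_1\varrho(k)\sqrt N .
\]
\end{lemma}

\begin{proof}
We use Cram\'er's change of measure \cite[XVI.7]{Feller}. Write $H=H_k$ and $\sigma_N=\sigma\sqrt N$. Decreasing $c_0$, we may assume that $\sigma_N^2/2\leq H''(s)\leq2\sigma_N^2$ for $0\leq s\leq c_0\varrho(k)$. For such $s$ let $\PP_s$ have the density $e^{s(S_N-\E S_N)-H(s)}\one_{G_k}$, and put
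\[
X_s=\frac{S_N-\E S_N-H'(s)}{\sqrt{H''(s)}} .
\]
By Lemma \ref{laplace}, $\log\E_se^{i\tau X_s}=-\tau^2/2+O(|\tau|^3/\sqrt N)$ for $|\tau|\leq c\sqrt N$. For small $c$ this gives $|\E_se^{i\tau X_s}-e^{-\tau^2/2}|\leq C|\tau|^3e^{-\tau^2/4}/\sqrt N$. Esseen's smoothing inequality \cite[XVI.3]{Feller} yields
\begin{equation}\label{esseen}
\sup_y|\PP_s(X_s\leq y)-\Phi(y)|\leq\int_{|\tau|\leq c\sqrt N}\frac{|\E_se^{i\tau X_s}-e^{-\tau^2/2}|}{\pi|\tau|}\,d\tau+\frac C{\sqrt N}\leq\frac C{\sqrt N}.
\end{equation}
For $x\leq1$ the lemma follows from (\ref{esseen}) with $s=0$ and from (\ref{atzero}).

Let $x\geq1$. If $c_1$ is small, the equation $H'(s)=x\sigma_N$ has a solution $s\in(0,c_0\varrho(k))$, and $s=O(x/\sqrt N)$. Taylor's formula gives $\sigma_Ns=x+O(x^2/\sqrt N)$. Consequently
\[
H(s)-sx\sigma_N=-\frac{x^2}2+O\Big(\frac{x^3}{\sqrt N}\Big),\qquad\lambda:=s\sqrt{H''(s)}=x+O\Big(\frac{x^2}{\sqrt N}\Big).
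\]
By the definition of $\PP_s$,
\[
\PP(Y_N>x,\,G_k)=e^{H(s)-sx\sigma_N}\,\E_s\big[e^{-\lambda X_s};X_s>0\big].
\]
The function $e^{-\lambda y}\one_{y>0}$ has total variation $2$. By (\ref{esseen}), the last expectation is $\Upsilon(\lambda)+O(N^{-1/2})$, where
\[
\Upsilon(\lambda)=\int_0^\infty e^{-\lambda y}\,d\Phi(y)=e^{\lambda^2/2}(1-\Phi(\lambda)).
\]
For $\lambda\geq1/2$ we have $\Upsilon(\lambda)\geq c/\lambda$ and $|\Upsilon'(\lambda)|\leq\lambda^{-2}$. So the expectation equals $\Upsilon(x)(1+O(x/\sqrt N))$. Since $x/\sqrt N\leq c_1$ is small, the lemma follows.
\end{proof}

\section{Overcrowded Arcs.}

In this section $k=k(N)$ is any sequence with $k_N\leq k\leq N$. Put
\[
k'=k/\log N,\qquad p=\lceil\log^3N\rceil .
\]
Note that $\log k'\sim\log k\asymp\log N$ and $N^{O(p)}=e^{o(k^2)}$. Call an index $j$ \emph{heavy} if $\nu_j>k'$, and let $\mathcal J$ be the set of heavy indices. We split
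\[
S_N=S'+S'',\qquad S'=\sum_{j\notin\mathcal J}\xi_j,\qquad S''=\sum_{j\in\mathcal J}\xi_j .
\]
Since $\sum\nu_j=2N$, we have $|\mathcal J|\leq2N/k'=o(N)$. Decompose $\mathcal J$ into maximal runs of cyclically consecutive indices. The unions of the $B_j$ over these runs are disjoint arcs $U_1,\ldots,U_q$ of length $o(N)$. Let $K_i>k'$ be the number of points in $U_i$, and let $\alpha_i$ be their empirical probability measure, viewed as a measure on $\R$. Put
\[
Q=\Big(\sum_iK_i^2\Big)^{1/2},\qquad\widetilde S=\sum_iK_i^{\,l}\,\mathcal E(\alpha_i).
\]
A nonzero term of (\ref{stat}) with all points in $U_i$ is counted in $S''$, unless all its points lie in the last cell of $U_i$. That cell contains at most $k'$ points, because its index is not heavy. Since $q\leq Q^2/k'^2$, we obtain
\begin{equation}\label{Stilde}
|S''-\widetilde S|\leq Fk'^{\,l-2}Q^2,\qquad\widetilde S\leq\mm\sum_iK_i^{\,l}\leq\mm\,Q^l .
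\end{equation}

\begin{lemma}\label{clusters}
Fix $y>0$.

(i) $\PP(|\mathcal J|\geq p)\leq\exp(-ck^2\log^2k)$.

(ii) $\PP(Q\geq yk)\leq\exp(-(y^2+o(1))\,k^2\log k)$.

(iii) Let $0<m<\mm$ and $yk\leq N$. If $R$ is large enough, depending only on $f$ and $m$, then
\[
\PP\big(S''\geq m(yk)^l\big)\geq\exp(-(y^2+o(1))\,k^2\log k).
\]
\end{lemma}

\begin{proof}
(i) By (\ref{heavy}) the probability is at most $(M/(\eps w(k')))^p$, and $\log w(k')\geq ck^2/\log N$.

(ii) When $|\mathcal J|<p$, there are $N^{O(p)}$ possibilities for the arcs $U_i$ and the numbers $K_i$. They satisfy $|U_i|\leq2Rp$ and $K_i>k'$. By Lemma \ref{crowd}(i), each possibility has probability at most $\exp(-(1+o(1))Q^2\log k)$, uniformly. Together with (i), this proves (ii).

(iii) Since $g$ is bounded and continuous, truncation and mollification give a compactly supported probability measure $\alpha$ with $\mathcal E(\alpha)>m$ and with density at most $1/(2\gamma)$, for some $\gamma\in(0,1]$. After a translation, and for large $R$, it is supported in $[0,R-1]$. Let $K=\lceil yk\rceil\leq N$. For $1\leq a\leq K$ choose $s_a\in[0,R-1]$ with $\alpha([0,s_a])=a/K$, and put $\Delta_a=[s_a,s_a+\gamma/K]\subset I_1$. Any points $y_a\in\Delta_a$ satisfy the assumption of Lemma \ref{crowd}(ii).

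Let $E$ be the event that every $\Delta_a$ contains a point. The product of the numbers of points in the $\Delta_a$ is at most $N^K\one_E$. Therefore
\[
\PP(E)\geq N^{-K}\int_{\Delta_1\times\cdots\times\Delta_K}\rho_K\geq\exp(-K^2\log K-O(K^2)).
\]
By (ii), for every fixed $\eta>0$ the event $E\cap\{Q\leq(1+\eta)K\}$ has probability $(1-o(1))\PP(E)$.

On this event the index $1$ is heavy. Select one point in each $\Delta_a$. The empirical measure of the selected points tends weakly to $\alpha$, uniformly over their possible positions. So the $K^l$ tuples formed from them, all of which are counted in $\xi_1$, contribute $(\mathcal E(\alpha)+o(1))K^l$ to $S''$. The number of other terms of $S''$ is at most $\sum K_i^l-K^l\leq((1+\eta)^l-1)K^l$. Thus $S''\geq mK^l$ if $\eta$ is small.
\end{proof}

\begin{definition}
A \emph{pattern} is a nonempty event obtained by prescribing the set $\mathcal J$, with $|\mathcal J|<p$, and, for every $j\in\mathcal J$, the integer part of $\xi_j$ and the numbers of points in $I_j$ and in $I_{j+1}$.
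\end{definition}

The patterns partition $\{|\mathcal J|<p\}$ into $N^{O(p)}$ events. On each of them $Q$ is constant and $S''$ varies by at most $p$. Let $\chi(z)$ be the family of Lemma \ref{laplace} with the truncation level $k'$. If $A$ is a pattern with $\mathcal J=J$, then
\[
e^{zS'}\one_A=\prod_{j\in J}h_j\prod_{j\notin J}(1+\chi_j(z)),
\]
where $h_j$ is a $j$-local indicator function. By Lemma \ref{conseq}(ii),
\begin{equation}\label{dominate}
\big|\E[e^{z(S'-\E S_N)};A]\big|\leq\eps^{-p}\,\big|e^{H_{k'}(z)}\big|,\qquad|\Re z|\leq c_0\varrho(k'),\quad|\Im z|\leq c_0 .
\end{equation}
This bound does not contain the factor $\PP(A)$. The next lemma recovers that factor on the logarithmic scale.

\begin{lemma}\label{decouple}
Let $k=k_N$ and $Y'=(S'-\E S_N)/(\sigma k_N^l)$. Suppose that, along some sequence of values of $N$, the patterns $A_N$ satisfy $\PP(A_N)\geq e^{-Cb_N^2}$, and that $s_N\to s\in\R$. Then, along this sequence,
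\[
b_N^{-2}\log\PP(Y'>s_N\mid A_N)\to-s_+^2/2 .
\]
\end{lemma}

\begin{proof}
Put $z=\zeta b_N/(\sigma\sqrt N)$, so that $z(S'-\E S_N)=\zeta b_N^2Y'$. By (\ref{scales}),
\begin{equation}\label{range}
\varrho(k_N)\sqrt N\sim b_N/(2n).
\end{equation}
Since $n\geq2$, we have $\varrho(k')/\varrho(k_N)\to\infty$ and $b_N/\sqrt N\to0$. Thus, for $\zeta$ in any fixed disc and large $N$, the point $z$ lies in the rectangle of (\ref{dominate}), and Lemma \ref{laplace} gives $H_{k'}(z)=b_N^2(\zeta^2/2+o(1))$ uniformly. The function
\[
\Theta_N(\zeta)=e^{-H_{k'}(z)}\,\E[e^{\zeta b_N^2Y'};A_N]
\]
is holomorphic in this disc, and $|\Theta_N|\leq\eps^{-p}=e^{o(b_N^2)}$ there.

For real $\tau$ let $\lambda_N(\tau)=b_N^{-2}\log\E[e^{\tau b_N^2Y'};A_N]$. These functions are convex, they are at most $\tau^2/2+o(1)$ locally uniformly, and $\lambda_N(0)\geq-C$. So they are locally bounded, and every subsequence has a further subsequence that converges locally uniformly. Write its limit as $\tau^2/2+\phi(\tau)$, with $\phi$ continuous. For bounded $\zeta=\tau+i\tau'$,
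\[
b_N^{-2}\log|\Theta_N(\zeta)|\leq\lambda_N(\tau)-\frac{\tau^2-\tau'^2}2+o(1)=\phi(\tau)+\frac{\tau'^2}2+o(1),
\]
with equality when $\tau'=0$.

Take real $\tau_1\neq\tau_2$. Apply Hadamard's three circles theorem to $\Theta_N$, with center $\tau_1$ and radii $r<|\tau_2-\tau_1|<r'$. In the limit $N\to\infty$ it gives
\[
\phi(\tau_2)\leq\frac{\log(r'/|\tau_2-\tau_1|)}{\log(r'/r)}\Big(\max_{|\tau-\tau_1|\leq r}\phi(\tau)+\frac{r^2}2\Big).
\]
Letting $r'\to\infty$ and then $r\to0$, we get $\phi(\tau_2)\leq\phi(\tau_1)$. Hence $\phi$ is constant. It follows that
\[
b_N^{-2}\log\E[e^{\tau b_N^2Y'}\mid A_N]=\lambda_N(\tau)-\lambda_N(0)\to\tau^2/2\qquad\text{for all }\tau\in\R .
\]
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, this convergence implies a large deviation principle for the conditional laws of $Y'$, with speed $b_N^2$ and rate function $s^2/2$. The lemma follows.
\end{proof}

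\section{Proof of the Main Result.}

The statement about the variance is contained in Lemmas \ref{variance} and \ref{positive}. Except in the proof of part (iii), we use Section 5 with $k=k_N$. Then $k^2\log k\sim b_N^2/(2n)$ and
\begin{equation}\label{split}
Y_N/b_N=Y'+S''/(\sigma k^l).
\end{equation}

\begin{lemma}\label{upper}
Let $t_N\to t\geq0$ and $0\leq m\leq\mm$, and let $\mathcal Y\subset[0,\infty)$ be closed. Then
\[
\limsup_{N\to\infty}b_N^{-2}\log\PP\big(Y_N>t_Nb_N,\ Q/k\in\mathcal Y,\ \widetilde S\leq mQ^l\big)\leq-\inf_{y\in\mathcal Y}V_m(t,y).
\]
For $m=\mm$ the condition on $\widetilde S$ holds automatically.
\end{lemma}

\begin{proof}
Denote the event by $E_N$. We may assume that the upper limit is finite, and we pass to a subsequence along which it is attained. There are $e^{o(b_N^2)}$ patterns, so by Lemma \ref{clusters}(i) some pattern $A_N$ satisfies $\PP(E_N\cap A_N)\geq e^{-o(b_N^2)}\PP(E_N)$. In particular $\PP(A_N)\geq e^{-Cb_N^2}$. By Lemma \ref{clusters}(ii), the value of $Q/k$ on $A_N$ stays bounded. Along a further subsequence it tends to some $y\in\mathcal Y$, and the same lemma gives
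\[
\PP(A_N)\leq\exp\big(-(y^2/(2n)+o(1))\,b_N^2\big).
\]
By (\ref{Stilde}) and (\ref{split}), on $E_N\cap A_N$ we have $Y'>t-my^l/\sigma-o(1)$, with a deterministic error. Lemma \ref{decouple} now gives $\PP(E_N\cap A_N)\leq\exp(-(V_m(t,y)+o(1))\,b_N^2)$. The last claim is part of (\ref{Stilde}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Choose $\eta\in(0,1)$ with $c_1\eta^{1-n}/(2n)>t$. By (\ref{range}), Lemma \ref{trunc} with the truncation level $\eta k$ applies to all $x\in[0,tb_N]$. It gives (\ref{cramer}) with $\PP(Y_N>x,\,G_{\eta k})$ in place of $\PP(Y_N>x)$. In particular this probability is at least $\exp(-x^2/2-o(b_N^2))$, uniformly in $x$.

Outside $G_{\eta k}$ we have $Q\geq\eta k$, because $\eta k>k'$. We claim that for some $c>0$ and all large $N$,
\begin{equation}\label{negl}
\PP(Y_N>x,\ Q\geq\eta k)\leq\exp(-x^2/2-cb_N^2),\qquad0\leq x\leq tb_N .
\end{equation}
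Otherwise, along a subsequence, there are $t_N\to t'\in[0,t]$ such that the left side at $x=t_Nb_N$ is at least $\exp(-(t'^2/2+o(1))b_N^2)$. This contradicts Lemma \ref{upper}, since $\min_{y\geq\eta}V_\mm(t',y)>t'^2/2$ by Lemma \ref{calc}. By (\ref{negl}), dropping the restriction to $G_{\eta k}$ multiplies the probability by $1+O(e^{-cb_N^2/2})$. This proves (\ref{cramer}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
The upper bound in (\ref{ldp}) is Lemma \ref{upper} with $m=\mm$ and $\mathcal Y=[0,\infty)$. Let $\ell=\liminf b_N^{-2}\log\PP(Y_N>tb_N)$. The pattern $\{\mathcal J=\emptyset\}=G_{k'}$ has probability tending to $1$, and $S''=0$ on it. So Lemma \ref{decouple} gives $\ell\geq-t^2/2=-V_\mm(t,0)$. This settles the case $\mm=0$.

Now let $0<m<\mm$ and $y>0$. Since $\ell$ does not depend on $R$, we may take $R$ as in Lemma \ref{clusters}(iii). By parts (i) and (iii) of that lemma, some pattern $A_N$ that meets $\{S''\geq m(yk)^l\}$ satisfies
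\[
\PP(A_N)\geq\exp\big(-(y^2/(2n)+o(1))\,b_N^2\big).
\]
On all of $A_N$ we have $S''\geq m(yk)^l-p$. By (\ref{split}) and Lemma \ref{decouple}, $\ell\geq-V_m(t,y)$. Letting $m\uparrow\mm$ and optimizing over $y$ proves (\ref{ldp}).

If $t>t_*$, then $\mathcal I(t)<t^2/2$ by Lemma \ref{calc}. At $x=tb_N$ the left side of (\ref{cramer}) is then of order $b_N^2$, whereas the right side is $o(b_N^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
We use Section 5 with the given $k$. Fix $\tau,\eta>0$ and let $s=\tau\varrho(k)$. For large $N$ we have $s\leq c_0\varrho(k')$, and
\[
sk^l=\tau k^2\log k,\qquad Ns^2\leq\tau^2(k_N/k)^{2n}k^2\log k=o(k^2\log k).
\]
By Lemma \ref{laplace}, $H_{k'}(\pm s)=o(k^2\log k)$. Sum (\ref{dominate}) with $z=\pm s$ over all patterns and apply Markov's inequality. This gives
\[
\PP\big(|S'-\E S_N|>\eta k^l,\ |\mathcal J|<p\big)\leq\exp\big(-(\tau\eta+o(1))\,k^2\log k\big).
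\]
As $\tau$ is arbitrary, Lemma \ref{clusters}(i) shows that, for every $\eta>0$,
\begin{equation}\label{super}
(k^2\log k)^{-1}\log\PP\big(|S'-\E S_N|>\eta k^l\big)\to-\infty .
\end{equation}

Let $0<y<1$ and choose $\eta<\mm(1-y^l)$. If $Q<yk$ and $|S'-\E S_N|\leq\eta k^l$, then (\ref{Stilde}) gives $S_N-\E S_N\leq\mm k^l$ for large $N$. The upper bound in (\ref{far}) follows from Lemma \ref{clusters}(ii) and (\ref{super}) as $y\uparrow1$.

Let $y>1$ be so close to $1$ that $yk\leq N$ for large $N$. Choose $m<\mm$ and $\eta>0$ with $my^l>\mm+\eta$. If $S''\geq m(yk)^l$ and $|S'-\E S_N|\leq\eta k^l$, then $S_N-\E S_N>\mm k^l$. The lower bound follows from Lemma \ref{clusters}(iii) and (\ref{super}) as $y\downarrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iv)]
Again $k=k_N$. All limits in this proof are in probability under $\PP(\,\cdot\mid Y_N>tb_N)$. Apply Lemma \ref{upper} with $m=\mm$, taking for $\mathcal Y$ the complement of a neighborhood of the unique minimizer $y_t$. Comparison with (\ref{ldp}) shows that $Q/k\to y_t$. An arc of $\Lambda$ of length $L$ meets at most $L+2$ cells, and each cell contains at most $\max(k',Q)$ points. This settles the case $t<t_*$, where $y_t=0$.

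Let $t>t_*$ and $0\leq m<\mm$. Then $V_m(t,\cdot)\geq V_\mm(t,\cdot)$, and the inequality is strict at $y_t$ by Lemma \ref{calc}. Hence $\min_yV_m(t,y)>\mathcal I(t)$, and Lemma \ref{upper} gives $\widetilde S/Q^l\to\mm$. Label the arcs so that $K_1$ is the largest of the $K_i$. Since $\widetilde S\leq\mm K_1^{l-2}Q^2$ and $l>2$, we conclude that
\[
K_1/k\to y_t,\qquad k^{-2}\sum_{i\geq2}K_i^2\to0,\qquad\mathcal E(\alpha_1)\to\mm .
\]
In particular the cells outside $U_1$ contain $o(k)$ points each, uniformly, and $\mathcal N_N(L)\leq K_1+o(k)$.

For the opposite bound, cut $\R$ into intervals $\Delta$ of length $L$ by a uniformly shifted lattice. A tuple of diameter at most $R$ is separated with probability at most $R/L$. The tuples inside an interval $\Delta$ contribute at most $\mm\,\alpha_1(\Delta)^l$ to $\mathcal E(\alpha_1)$, and $\alpha_1(\Delta)\leq\mathcal N_N(L)/K_1$. Averaging over the shift gives
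\[
\mathcal E(\alpha_1)\leq\mm\,\big(\mathcal N_N(L)/K_1\big)^n+FR/L .
\]
Thus $(\mathcal N_N(L)/K_1)^n\geq1-FR/(\mm L)-o(1)$. Taking $L$ large completes the proof of Theorem \ref{main}.
\end{proof}

\end{document}
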